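# A Short Proof of the Global Convergence of the Perry-Shanno Method with a Modified Wolfe-Powell Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wu and Yuan showed that every infinite sequence generated by the Perry-Shanno memoryless quasi-Newton (PSMQN) method with their modified weak Wolfe-Powell line search satisfies $\liminf\|g_k\|=0$, provided that the initial level set is bounded and the gradient is Lipschitz continuous on it. Convexity is not required. We give a short, self-contained proof under the same hypotheses. If the gradients stayed away from zero, the curvature measured along the steps would eventually at least double at every iteration, although it cannot exceed the Lipschitz constant. The proof uses no matrices and no lower estimate for the steplengths.

**Keywords:** Unconstrained Optimization, Nonconvex Optimization, Memoryless Quasi-Newton Method, Global Convergence

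## 1. Introduction

Let $f:R^n\to R$ be a continuously differentiable function with gradient $g$. The problem under study is

$$\min\{f(x)\mid x\in R^n\}. \tag{1.1}$$

The PSMQN method of Perry [1] and Shanno [2] stores only a few vectors, which makes it suitable for large $n$. With steplengths $t_k>0$ and the notation $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, it reads

$$x_{k+1}=x_k+t_kd_k, \tag{1.2}$$

$$d_1=-g_1, \tag{1.3}$$

$$d_{k+1}=-\frac{y_k^Ts_k}{\|y_k\|^2}g_{k+1}+\left(\frac{y_k^Tg_{k+1}}{\|y_k\|^2}-2\frac{s_k^Tg_{k+1}}{y_k^Ts_k}\right)s_k+\frac{s_k^Tg_{k+1}}{\|y_k\|^2}y_k,\quad k\ge1. \tag{1.4}$$

Shanno [2] proved convergence under convexity assumptions. For general functions with bounded level sets and bounded second derivatives, he also ruled out convergence to a nonstationary point. Han, Liu and Yin [3] obtained global convergence for nonconvex functions under the additional hypothesis $\|s_k\|\to0$. The ordinary Wolfe conditions can fail to give convergence. Following earlier work of Dai [4], Diao [5] constructed a smooth function, bounded below and with Lipschitz gradient, on which a class of methods containing (1.4) takes Wolfe steps with $\|g_k\|=1$ for all $k$. The level set in that example is unbounded.

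Huang, Wu and Yuan [6] introduced the modified weak Wolfe-Powell (MWWP) conditions

$$f(x_k+t_kd_k)-f(x_k)\le\delta t_kg_k^Td_k-\min\{\varepsilon_1,\|g_k\|^\mu\}\,t_k^2\|d_k\|^4 \tag{1.5}$$

and

$$g(x_k+t_kd_k)^Td_k\ge\sigma g_k^Td_k, \tag{1.6}$$

where $\delta,\sigma,\varepsilon_1\in(0,1)$ and $\mu>1$. Their main theorem states that an infinite sequence generated in this way satisfies $\liminf\|g_k\|=0$, if the initial level set is bounded and $g$ is Lipschitz continuous on it.

Their proof writes $d_k=-B_k^{-1}g_k$. Assuming that the gradients stay away from zero, it derives $t_k\|d_k\|^2\to0$ and

$$\operatorname{Tr}(B_{k+1})\le C\,t_k\|d_k\|^2\operatorname{Tr}(B_k), \tag{1.7}$$

and concludes that the traces are bounded. Two more arguments are then needed for a contradiction. One proves $\sum_{i\le k}t_i\ge ck$, using further trace estimates for $B_k$ and $B_k^{-1}$, their eigenvalues, and the arithmetic-geometric mean inequality. The other deduces $\sum t_k<\infty$ from the convergence of $\sum_k t_k/(t_1+\dots+t_k)$.

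A second route, through [3], is mentioned in [6] without details. It relies on the theorem of [3], and it requires passing from $\|s_k\|\|d_k\|\to0$ to $\|s_k\|\to0$. We know of no other proof of the theorem. We have not examined the proofs in [2] and [3], and our account of [3] follows [6].

Our aim is to reach the contradiction from a single recursion. We follow the number

$$a_k=\frac{y_k^Ts_k}{\|s_k\|^2},$$

the average curvature of $f$ along the $k$-th step. It satisfies a scalar counterpart of (1.7), which forces it to infinity if the gradients stay away from zero. But $a_k$ is at most the Lipschitz constant, so the proof ends there. Both of the additional arguments above become unnecessary, as do the matrices.

The use of (1.5) to obtain $t_k\|d_k\|^2\to0$, and the idea of a recursion with this factor, come from [6]. The descent estimate in Lemma 3.1 is also known. It is the one-pair case of a standard bound for limited memory BFGS matrices (see [7, Lemma 4.1], and [8] for a related estimate). We prove it by completing a square, in the manner of the descent proof of Hager and Zhang [9]. Our contribution is to run the recursion on $a_k$ and compare it with the Lipschitz bound.

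Section 2 recalls the algorithm. Section 3 proves the theorem and derives an iteration bound from the same recursion. Since the algorithm is unchanged, we refer to [6] for numerical experiments.

## 2. Algorithm

The method of [6] is the following.

**Algorithm 1** (PSMQN with the MWWP line search)

Step 0: Choose $x_1\in R^n$ and stop if $g_1=0$. Otherwise put $d_1=-g_1$ and $k=1$.

Step 1: Select any $t_k>0$ for which (1.5) and (1.6) hold.

Step 2: Compute $x_{k+1}$ from (1.2) and stop if $g_{k+1}=0$.

Step 3: Compute $d_{k+1}$ from (1.4).

Step 4: Increase $k$ by one and return to Step 1.

As in [6], the convergence theorem concerns an infinite sequence generated by this algorithm. For such a sequence, Step 1 succeeds and $g_k\ne0$ at every iteration (see Remark 2).

## 3. Global Convergence

The two assumptions are those of [6].

**Assumption A.** The set $\Omega=\{x\in R^n\mid f(x)\le f(x_1)\}$ is bounded.

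**Assumption B.** For some $L>0$,

$$\|g(x)-g(z)\|\le L\|x-z\|\quad\text{for all }x,z\in\Omega. \tag{3.1}$$

**Lemma 3.1** Whenever Algorithm 1 generates $x_{k+1}$, we have $g_k^Td_k<0$ and $y_k^Ts_k>0$, and the vector (1.4) satisfies

$$-g_{k+1}^Td_{k+1}\ge\frac{y_k^Ts_k}{2\|y_k\|^2}\|g_{k+1}\|^2. \tag{3.2}$$

**Proof.** Suppose that $g_k^Td_k<0$, as is the case for $k=1$. By (1.6),

$$y_k^Td_k\ge(1-\sigma)(-g_k^Td_k)>0, \tag{3.3}$$

so $y_k^Ts_k>0$. Write $g,s,y$ for $g_{k+1},s_k,y_k$. Taking the inner product of (1.4) with $-g$ and completing the square gives

$$
\begin{aligned}
-g^Td_{k+1}&=\frac{y^Ts}{\|y\|^2}\|g\|^2-2\frac{(s^Tg)(y^Tg)}{\|y\|^2}+2\frac{(s^Tg)^2}{y^Ts}\\
&=\frac{y^Ts}{2\|y\|^2}\left(\|g\|^2+\Big\|g-2\frac{s^Tg}{y^Ts}\,y\Big\|^2\right).
\end{aligned}
$$

This proves (3.2). Hence $g_{k+1}^Td_{k+1}<0$ unless the algorithm stops with $g_{k+1}=0$, and the lemma follows by induction. ∎

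**Theorem 3.1** Let Assumptions A and B hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. Then

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.4}$$

**Proof.** By Lemma 3.1 and (1.5), the values $f(x_k)$ decrease. Thus the iterates lie in the compact set $\Omega$, the sequence $\{f(x_k)\}$ converges, and $\|y_k\|\le L\|s_k\|$. By the Cauchy-Schwarz inequality,

$$0<a_k:=\frac{y_k^Ts_k}{\|s_k\|^2}\le L. \tag{3.5}$$

For $k\ge2$, apply first (3.3), and then (3.2) together with $\|y_{k-1}\|\le L\|s_{k-1}\|$:

$$a_k=\frac{y_k^Td_k}{t_k\|d_k\|^2}\ge\frac{(1-\sigma)(-g_k^Td_k)}{t_k\|d_k\|^2}\ge\frac{(1-\sigma)\|g_k\|^2}{2L^2\,t_k\|d_k\|^2}\,a_{k-1}. \tag{3.6}$$

If (3.4) fails, there is an $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all large $k$. For these $k$, (1.5) gives

$$\min\{\varepsilon_1,\varepsilon^\mu\}\left(t_k\|d_k\|^2\right)^2\le f(x_k)-f(x_{k+1}), \tag{3.7}$$

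so $t_k\|d_k\|^2\to0$. Now (3.6) yields $a_k\ge2a_{k-1}$ for all large $k$, which contradicts (3.5). ∎

This completes the proof of the main theorem of [6]. The same recursion also gives a quantitative statement. We may take $L\ge1$, since (3.1) remains true when $L$ is increased.

**Corollary 3.1** Let Assumptions A and B hold with $L\ge1$. If Algorithm 1 generates $x_1,\dots,x_{N+1}$ and $\|g_k\|\ge\varepsilon>0$ for $1\le k\le N$, then

$$N\le\frac{4L^4\,\big(f(x_1)-\min_\Omega f\big)}{(1-\sigma)^2\,\varepsilon^4\min\{\varepsilon_1,\varepsilon^\mu\}}. \tag{3.8}$$

**Proof.** Put $u_k=t_k\|d_k\|^2$ and $c=(1-\sigma)\varepsilon^2/(2L^2)$. The derivations of (3.5)-(3.7) apply to the $N$ completed steps. By (1.3) and (3.3),

$$a_1\ge\frac{(1-\sigma)\varepsilon^2}{u_1}\ge\frac{Lc}{u_1}.$$

Hence (3.5) and (3.6) give $L\ge a_N\ge Lc^N/(u_1\cdots u_N)$, so $u_1\cdots u_N\ge c^N$. The arithmetic-geometric mean inequality gives $\sum_{k=1}^Nu_k^2\ge Nc^2$. Summing (3.7) over $1\le k\le N$ proves (3.8). ∎

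**Remark 1.** Assumption A was used only to bound $f$ from below. Both results therefore hold under Assumption B for any $f$ that is bounded below, with $\inf f$ in place of $\min_\Omega f$.

**Remark 2.** The existence of the steplengths is part of the hypothesis that the sequence is generated by Algorithm 1, both here and in [6]. It does not follow from Assumptions A and B. For example, take $n=1$, $f(x)=\lambda x^2/2$ and $x_1=1/\lambda$, where $0<\lambda\le(1-\sigma)\varepsilon_1$. Then $g_1=1$ and $d_1=-1$. Condition (1.6) requires $t_1\ge(1-\sigma)/\lambda\ge1/\varepsilon_1$, whereas (1.5) requires $t_1\le(1-\delta)/(\varepsilon_1+\lambda/2)<1/\varepsilon_1$.
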